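# Hedging Point Policies under Service-level Constraints in Markovian Fluid Models: Exact Optimality and Sharp Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** Hedging point policies are used to minimize average inventory subject to a bound $\delta$ on the fraction of time spent in backlog. The classical proofs of their optimality need convex costs and do not cover this problem. We study stable fluid systems whose capacities and positive demand rates are driven by a finite irreducible Markov chain, with a hedging point in every state, deficient states included. For every such single-machine system, a nonrandomized hedging point policy is exactly optimal among all nonanticipating policies once $\delta$ is below a system-dependent threshold. For general $\delta$, hedging point policies can need arbitrarily many times the optimal inventory. Their worst case is determined exactly: they can always match a policy with finite average inventory within factors $\kappa_1\ge1$ in backlog probability and $\kappa_2\ge1$ in inventory if and only if $1/\kappa_1+1/\kappa_2\le1$. The positive half of this result extends to assembly networks of any size, in comparison with all steady-state policies. For linear holding costs on the machine surpluses and monotone shortage penalties, one minimum cut on a sufficiently long simulation run yields hedging points within a factor of two, up to a grid error.

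**Keywords** Hedging points · Service-level constraints · Stochastic fluid models · Convex order · Sample-path optimization · Minimum cut

## 1 Introduction

The flow control model of Kimemia and Gershwin (1983) owes much of its appeal to the simplicity of its optimal policies. When a single machine operates in a Markovian environment and the cost is convex, it suffices to choose one inventory target for each state of the environment. The machine works at capacity below this target, called the hedging point, and stops above it.

A service target is often easier to specify than a backorder cost. Gürkan et al. (2007) therefore also minimize average inventory subject to a bound on the probability of backlog. They use sample-path optimization to search over as many as twenty-two hedging points. They point out that the problem is not convex and that their search can only guarantee a local optimum.

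A more basic question lies behind that computation: is the best hedging point policy a good policy for this problem? The classical theory does not say, because the indicator of backlog is not convex. There is also a concrete reason for doubt. A stock that is too small to cover a coming outage may do almost nothing for the service level. A controller may then wish to keep a large stock but let a smaller one run down, and no hedging point can do this.

We answer the question in three parts.

1. **Strict service targets.** For every single-machine system, a hedging point policy is exactly optimal for all sufficiently small backlog probabilities. With only one deficient state, this holds for every target (Theorem 1).
2. **Arbitrary targets.** Use the statewise $p$-quantiles of any steady-state policy as hedging points. Every lower tail of the inventory then grows by a factor of at most $1/p$, and every upper tail by a factor of at most $1/(1-p)$. This also holds in assembly networks with any number of machines (Theorem 3). The resulting trade-off between service and inventory is the best possible, already for one machine and constant demand (Theorem 4).
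3. **Computation.** For costs that add linear holding terms to monotone shortage penalties, the same guarantee is attained, up to a grid error, by a sample-path problem that a minimum cut solves globally (Theorem 5).

The first part rests on a result of independent interest. Every single-machine steady-state policy with a finite mean is dominated in convex order, in all states at once, by a hedging point policy whose levels may be infinite (Theorem 2).

Our setting differs from that of Gürkan et al. (2007) in two respects. We require exponential holding times, as in their experiments but not in their general model. We also give hedging points to deficient states, where they prescribe full production. The second difference disappears when deficient states have no capacity.

Section 2 discusses related work and Section 3 defines the problem. Section 4 treats strict service targets. Section 5 treats arbitrary targets, networks and computation, and Section 6 concludes. The longer proofs are in four appendices.

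## 2 Literature

Akella and Kumar (1986) and Bielecki and Kumar (1988) proved the optimality of a hedging point for a two-state machine. Sharifnia (1988) analyzed several machine states, and Sethi et al. (1997) treated the long-run average problem with finite-state Markovian capacity and convex costs. Brémaud et al. (1997) studied stability and gradient estimation for hedging point policies under general stationary failures.

Work on long-run service constraints usually fixes the class of policies in advance. This is so in Gürkan et al. (2007), and in Bertsimas and Paschalidis (2001), who set stock levels by large deviations. Van Houtum and Zijm (2000) relate service models to cost models through Lagrange multipliers. We use that idea too, but here it leaves a nonconvex cost. Jiang et al. (2019) impose a service requirement in each period, which is a different constraint. The general theory of constrained decision processes (Altman 1999) gives randomized optimal policies without a threshold structure. We know of no earlier proof of optimality for our problem in a general Markovian environment.

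In networks, optimal controls involve switching surfaces (Presman et al. 1995). Glasserman and Tayur (1995) estimate gradients with respect to echelon stock levels, and Huh et al. (2016) prove asymptotic optimality of such policies in capacitated serial systems with large backorder costs. Cost balancing gives a factor of two for one capacitated stage (Levi et al. 2008) and for uncapacitated multi-echelon systems (Levi et al. 2017). Hu (2026) bounds the loss of echelon batch policies in two-stage systems. Cetin et al. (2025) and Zhang and Jaillet (2025) obtain additive guarantees for packing and convex multistage problems by nested simulation. Our network bounds concern fixed threshold levels, and they allow random capacities, finite buffers and nonconvex penalties.

We borrow four tools. The excursion formula of Section 4 comes from the matrix-analytic theory of fluid queues (Ramaswami 1999; da Silva Soares and Latouche 2006). The proof of Theorem 3 is the first-passage argument behind Lévy's maximal inequality, run backwards in time. The reduction to a minimum cut follows Picard (1976) and Hochbaum and Naor (1994). Optimizing over one fixed simulation run is the sample-path method analyzed by Robinson (1996).

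## 3 Problem description

The environment $\alpha(t)$, $t\in\mathbb R$, is a stationary, irreducible, right-continuous Markov chain on $\{1,\dots,n\}$. It has generator $Q=(q_{ij})$ and stationary law $\pi$, and we write $q_i=-q_{ii}$. In state $i$ the capacity is $r_i\ge0$ and the demand rate is $d_i>0$. Independent machine and demand chains are included by taking pairs as states.

Put $a_i=r_i-d_i$ and call state $i$ *deficient* if $a_i<0$. We assume that some state is deficient, since otherwise the problem is trivial, and that

$$\sum_i\pi_ia_i>0. \tag{3.1}$$

Let $R$ be the largest of all $r_i$ and $d_i$, and set

$$A(s,t)=\int_s^ta_{\alpha(u)}\,du,\qquad D(s,t)=\int_s^td_{\alpha(u)}\,du .$$

An inventory path $X$ is *feasible* if

$$-D(s,t)\le X(t)-X(s)\le A(s,t)\qquad(s\le t). \tag{3.2}$$

Its production rate $v=X'+d_\alpha$ and its unused capacity $\iota=r_\alpha-v$ then lie in $[0,r_\alpha]$. We use left derivatives, and statements about rates hold for almost every time. We say that $X$ *does not idle below* $\ell$ if $\iota=0$ whenever $X<\ell$.

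A *policy* is a process with feasible paths, adapted to a filtration with respect to which $\alpha$ is Markov with generator $Q$. It may use the whole history and may randomize. Its average inventory and backlog probability are

$$H(X)=\limsup_{T\to\infty}\frac1T\int_0^TE[X(t)^+]\,dt,\qquad B(X)=\limsup_{T\to\infty}\frac1T\int_0^TP(X(t)<0)\,dt .$$

For $\delta>0$, the problem is

$$H^*(\delta)=\inf\{H(X):\ X\text{ is a policy and }B(X)\le\delta\}. \tag{3.3}$$

A *steady-state policy* is defined on all of $\mathbb R$, with $(\alpha,X)$ stationary. For such policies we omit the time argument in expectations.

A feasible path *follows* $z\in[-\infty,\infty]^n$ if $v=r_\alpha$ when $X<z_\alpha$ and $v=0$ when $X>z_\alpha$. This is the hedging point policy with levels $z$. Of two paths following $z$, the higher one never produces faster than the lower one. Their distance is therefore nonincreasing, and the initial level determines the path.

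For $z=0$ the steady state is $X^0(t)=\inf_{s\le t}A(s,t)$, which has an exponential tail by (3.1). For any finite $z$, paths eventually lie between $\min_iz_i+X^0(t)$ and $\max_iz_i$. They merge at $z_i$ during a long enough sojourn in a state with $a_i>0$. Hence the steady state is unique, and it gives the values of $H$ and $B$ from every initial level.

The following lemma is proved in Appendix 1.

**Lemma 1**

*(a) For every policy with $H<\infty$ there is a steady-state policy with no larger $H$ and $B$.*

*(b) Problem (3.3) has a steady-state solution. There is a number $\lambda\ge H^*(\delta)$ such that every steady-state solution minimizes $H+\lambda B$ among steady-state policies.*

*(c) $H^*(\delta)\to\infty$ as $\delta\downarrow0$.*

## 4 Exact optimality for strict service targets

We first recall a fact about fluid queues. Start in a deficient state $i$ and produce at capacity until the inventory returns to its starting level. We call this path an *excursion*, and we call the distance below the starting level its *depth*.

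Suppose first that no $a_j$ is zero. Let $\Psi_{ij}$ be the probability that the excursion ends in state $j$, where $a_j>0$. Put $\Delta=\operatorname{diag}(|a_j|)$, partition $\hat Q=\Delta^{-1}Q$ according to the sign of $a_j$, and define

$$K=\hat Q_{--}+\Psi\hat Q_{+-},\qquad C=[\,I\ \ \Psi\,]\,\Delta^{-1}.$$

Under (3.1), all eigenvalues of $K$ have negative real parts, and

$$E_i[\text{time the excursion spends in state }j\text{ at a depth in }dy]=(e^{Ky}C)_{ij}\,dy; \tag{4.1}$$

see Ramaswami (1999) and da Silva Soares and Latouche (2006).

If some $a_j$ are zero, apply this to the chain watched only outside those states. Then append to $C$ the columns $CQ_{\bullet0}(-Q_{00})^{-1}$, where $0$ denotes the states with $a_j=0$ and $\bullet$ the others. In either case (4.1) holds, $C$ is nonnegative, and its deficient columns form a positive diagonal matrix.

Vector inequalities below are componentwise. Our first main result is the following.

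**Theorem 1** *For every system of Section 3 there is $\delta_0>0$ such that, for all $\delta\in(0,\delta_0]$, problem (3.3) is solved by a hedging point policy with $z\in[0,\infty)^n$. If $KC\mathbf 1<0$, and in particular if only one state is deficient, this holds for every $\delta>0$.*

The proof replaces the backlog indicator by a convex cost that agrees with it in expectation for every policy that matters. We state the ingredients first. Theorem 2 is proved in Appendix 2, and Lemmas 2–5 in Appendix 3.

**Theorem 2** *Let $X^*$ be a steady-state policy with $E|X^*|<\infty$. There are $z\in[-\infty,\infty]^n$ and a steady-state policy $X$ following $z$ such that*

$$E[f(X)\mid\alpha=i]\le E[f(X^*)\mid\alpha=i]$$

*for every state $i$ and every convex function $f$.*

**Lemma 2** *Let $X$ be a steady-state policy and $\ell\ge0$. Then*

$$X^{[\ell]}(t)=\inf_{s\le t}\{\max(X(s),\ell)+A(s,t)\}$$

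*is a steady-state policy that does not idle below $\ell$, and $X\le X^{[\ell]}\le\max(X,\ell)$.*

**Lemma 3** *All sufficiently large $\ell$ satisfy*

$$Ke^{K\ell}C\mathbf 1<0. \tag{4.2}$$

*For any $\ell\ge0$ satisfying (4.2), there are $b_1,\dots,b_n>0$ such that every steady-state policy that does not idle below $\ell$ has*

$$P(X<0)=E[\,b_\alpha(\ell-X)^+\,]. \tag{4.3}$$

Thus the backlog probability is exactly a linear shortage cost, measured from the level $\ell$ and charged at state-dependent rates.

**Lemma 4** *For every $\ell>0$ there is $\lambda_1(\ell)<\infty$ with the following property. If $\lambda>\lambda_1(\ell)$, and $X$ minimizes $H+\lambda B$ among steady-state policies and does not idle below $0$, then $X$ does not idle below $\ell$.*

**Lemma 5** *Let $\ell\ge0$ and $\lambda,b_1,\dots,b_n>0$. If $X$ minimizes $E[X^++\lambda b_\alpha(\ell-X)^+]$ among steady-state policies, then there is a finite $M>\ell$ such that $v=0$ whenever $X>M$.*

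*Proof of Theorem 1* If $KC\mathbf1<0$, take $\ell=0$. With one deficient state this is the case, because $K$ is a negative number and $C\mathbf 1>0$. Otherwise fix $\ell>0$ satisfying (4.2). Take $b$ from Lemma 3 and write $\tilde B(X)=E[b_\alpha(\ell-X)^+]$.

Let $X^*$ and $\lambda$ be given by Lemma 1(b). When $\ell>0$, Lemma 1(c) lets us choose $\delta_0$ so that

$$\lambda>\max\{\lambda_1(\ell),\ 1/\min_ib_i\}\qquad\text{for all }\delta\le\delta_0 .$$

When $\ell=0$ we only need $\lambda>0$. If $\lambda=0$, then $H^*(\delta)=0$, so $X^*\le0$. By (3.2) this gives $X^*\le X^0$, and $z=0$ is optimal.

In all remaining cases, each function $x\mapsto x^++\lambda b_i(\ell-x)^+$ is strictly decreasing on $(-\infty,\ell]$.

Replacing $X^*$ by $(X^*)^{[0]}$ leaves $H$ unchanged and does not increase $B$. We may therefore assume that $X^*$ does not idle below $0$. By Lemma 4 it then does not idle below $\ell$, so $\tilde B(X^*)=B(X^*)\le\delta$. In particular $E|X^*|<\infty$.

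For any steady-state policy $X$, Lemmas 2 and 3 give

$$(H+\lambda\tilde B)(X)\ \ge\ (H+\lambda\tilde B)(X^{[\ell]})\ =\ (H+\lambda B)(X^{[\ell]})\ \ge\ (H+\lambda B)(X^*). \tag{4.4}$$

When the left side is finite, the first inequality is strict unless $X=X^{[\ell]}$.

Now let $X$ and $z$ be obtained from $X^*$ by Theorem 2. Then

$$H(X)\le H(X^*),\qquad \tilde B(X)\le\tilde B(X^*)=B(X^*).$$

So equality holds throughout (4.4), and $X=X^{[\ell]}$ does not idle below $\ell$. Consequently $B(X)=\tilde B(X)\le\delta$, and $X$ solves (3.3).

It remains to make the levels finite and nonnegative. By (4.4), $X$ minimizes $H+\lambda\tilde B$. By Lemma 5 it does not produce above some finite $M$. Hence $X$ also follows the levels $\min\{M,\max\{\ell,z_i\}\}$. □

## 5 Arbitrary service targets and networks

### 5.1 The network model

There are now $N$ machines serving the same demand. Machine $k$ has capacity $r_{ki}$ in state $i$, and $a_{ki}=r_{ki}-d_i$. Its surplus $X_k$, which is cumulative production minus cumulative demand, satisfies (3.2) with its own rates. Feasibility also requires

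$$X_k(t)-X_m(t)\le\beta_{km}\qquad\text{for all }k,m,$$

where $\beta_{km}\in[0,\infty]$. If machine $m$ feeds machine $k$, then $\beta_{km}=0$ and $\beta_{mk}$ is the buffer size. This covers lines and assembly networks. Adding the implied constraints, we may assume that $\beta_{kk}=0$ and that $\beta$ satisfies the triangle inequality. Policies are defined as before.

A *route* from $(m,s)$ to $(k,t)$ occupies one machine at a time and makes finitely many switches, possibly at the times $s$ and $t$. Its length grows at rate $a_{k'\alpha}$ while it is at machine $k'$, and by $\beta_{k'm'}$ at a switch from $m'$ to $k'$. Let $\Gamma_{km}(s,t)$ be the infimum of these lengths. It depends only on $\alpha$ during $[s,t]$, and it is either continuous in $(s,t)$ or identically $+\infty$. Every feasible path satisfies

$$X_k(s)-D(s,t)\le X_k(t)\le X_m(s)+\Gamma_{km}(s,t). \tag{5.1}$$

We assume that the network is *stable*, meaning that $\min_{k,m}\Gamma_{km}(0,t)\to\infty$ almost surely. For $N=1$ this is (3.1).

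A hedging point policy has a finite level $z_{ki}$ for each machine and state. A machine stops above its level and otherwise produces as much as it can without exceeding it. Precisely, during a sojourn in state $i$ that begins at $t_0$, the path is the largest feasible continuation below the ceilings

$$c_m(t)=\max\{z_{mi},\,X_m(t_0)-D(t_0,t)\}.$$

This continuation is

$$X_k(t)=\min_m\ \min\Big\{X_m(t_0)+\Gamma_{km}(t_0,t),\ \inf_{t_0\le s\le t}[c_m(s)+\Gamma_{km}(s,t)]\Big\}. \tag{5.2}$$

Indeed, (5.1) shows that no feasible continuation below the ceilings exceeds (5.2). Extending routes shows that (5.2) meets the capacity and buffer constraints. To check the remaining constraint, let $t'>t$. Every term defining $X_k(t')$ is at least $X_m(t)+\beta_{km}-D(t,t')$ for some $m$, since neither a route length nor a ceiling decreases faster than demand. Thus $X_k(t')\ge X_k(t)-D(t,t')$.

Define the stationary envelopes

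$$U_k(t)=\sup_{s\le t}[z_{k\alpha(s)}-D(s,t)],\qquad L_k(t)=\inf_{m,\ s\le t}[z_{m\alpha(s)}+\Gamma_{km}(s,t)]. \tag{5.3}$$

Applying the ceilings and (5.2) over successive sojourns gives, for $t\ge0$,

$$\min\Big\{L_k(t),\ \min_m[X_m(0)+\Gamma_{km}(0,t)]\Big\}\le X_k(t)\le\max\{U_k(t),\ X_k(0)-D(0,t)\}. \tag{5.4}$$

### 5.2 Quantiles as hedging points

**Theorem 3** *Let $X^*$ be a steady-state policy for a stable network, and let $0<p<1$. Let $z_{ki}$ be a $p$-quantile of $X_k^*$ given $\alpha=i$, and let $X$ be the resulting hedging point path from any feasible initial vector. Let $h\ge0$ be nondecreasing and zero on some left half-line, and let $g\ge0$ be nonincreasing and zero on some right half-line. Then, for every $k$, almost surely,*

$$\limsup_{T\to\infty}\frac1T\int_0^Th(X_k(t))\,dt\le Eh(U_k)\le\frac{Eh(X_k^*)}{1-p},$$

$$\limsup_{T\to\infty}\frac1T\int_0^Tg(X_k(t))\,dt\le Eg(L_k)\le\frac{Eg(X_k^*)}{p}.$$

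*Proof* In (5.4), the term containing $X(0)$ tends to $+\infty$ on the left and to $-\infty$ on the right. Hence eventually $h(X_k)\le h(U_k)$ and $g(X_k)\le g(L_k)$. The ergodic theorem gives the first inequality in each line. This step holds for every finite $z$.

Fix $x$ and a finite set $F$ of times $s\le0$. List the pairs $(s,m)$ with $s\in F$ in order of *decreasing* time, breaking ties by machine number. Let $E_{s,m}$ be the event that $(s,m)$ is the first pair in the list for which

$$z_{m\alpha(s)}+\Gamma_{km}(s,0)<x .$$

This event is determined by $\alpha$ during $[s,0]$. Given $\alpha(s)$, it is therefore independent of $X^*(s)$. By the choice of $z$,

$$P\big(E_{s,m}\cap\{X_m^*(s)\le z_{m\alpha(s)}\}\big)\ge p\,P(E_{s,m}).$$

The events on the left are disjoint, and by (5.1) each implies $X_k^*(0)<x$. Sum over $(s,m)$ and let $F$ increase to the nonpositive rationals. Since $\alpha$ is right-continuous, these times suffice for the infimum in (5.3). We obtain

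$$p\,P(L_k<x)\le P(X_k^*<x).$$

For the upper tail, use instead the latest $s\in F$ with $z_{k\alpha(s)}-D(s,0)>x$. The event $X_k^*(s)\ge z_{k\alpha(s)}$ has conditional probability at least $1-p$, and by (5.1) it then implies $X_k^*(0)>x$. Thus

$$(1-p)\,P(U_k>x)\le P(X_k^*>x).$$

Limits in $x$ give the same bounds for closed half-lines. Integration over the level sets of $g$ and $h$ completes the proof. □

**Corollary 1** *Let $N=1$ and $1/\kappa_1+1/\kappa_2\le1$, where $\kappa_1,\kappa_2\in[1,\infty)$. For every policy $X^*$ with $H(X^*)<\infty$, there is a hedging point policy $X$ with finite levels $z\ge0$ such that*

$$B(X)\le\kappa_1B(X^*),\qquad H(X)\le\kappa_2H(X^*). \tag{5.5}$$

*Proof* Apply Lemma 1(a), and then Theorem 3 with $p=1/\kappa_1$. Replacing $z$ by $z^+$ leaves $U^+$ unchanged and does not decrease $L$. □

Theorem 3 also applies to the usual cost of a flow shop or assembly system. Suppose that machine $N$ is the last one, so that $X_k\ge X_N$ for all $k$. With echelon holding costs $e_k>0$ and backorder cost $c^->0$, the cost rate is

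$$c(x)=\sum_ke_k(x_k+x_N^-)+c^-x_N^- .$$

Put $\bar e=\sum_{k<N}e_k$.

**Corollary 2** *If a policy for such a stable system has long-run expected average cost $J<\infty$, then some hedging point policy has, almost surely, average cost at most $(2+\bar e/c^-)J$.*

*Proof* For feasible $x$,

$$\sum_ke_kx_k^++c^-x_N^-\le c(x)\le\sum_ke_kx_k^++(c^-+\bar e)x_N^- .$$

The lower bound makes the time-averaged laws of the given policy tight. By Appendix 1 we may therefore take it to be a steady-state policy. Apply Theorem 3 to the upper bound, with $p/(1-p)=1+\bar e/c^-$. □

### 5.3 Sharpness

Corollary 1 cannot be improved at any point of its boundary.

**Theorem 4** *Let $\kappa_1,\kappa_2\in[1,\infty)$ and $1/\kappa_1+1/\kappa_2>1$. There are a system as in Section 3, with constant demand, and a steady-state policy $X^*$ with $H(X^*)<\infty$, such that no hedging point policy with finite levels satisfies (5.5).*

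The construction is in Appendix 4. Taking $\kappa_1=1$ and $\delta=B(X^*)$ shows that hedging point policies can exceed the optimal value of (3.3) by any prescribed factor. In the construction $B(X^*)$ can be made arbitrarily small. The threshold $\delta_0$ of Theorem 1 must therefore depend on the system.

### 5.4 Sample-path optimization by a minimum cut

The quantiles of an optimal policy are not known in practice. We can avoid them by minimizing the cost of the envelopes. Consider the cost rate

$$\sum_k\,[e_kx_k^++g_k(x_k)],$$

where $e_k\ge0$ and each $g_k$ is nonincreasing and zero on $[0,\infty)$. The penalty $\lambda I_{\{x<0\}}$ is allowed.

Simulate $\alpha$ on $[0,T]$, for an integer $T$. Let $\hat U$ and $\hat L$ be the envelopes (5.3) with $s$ restricted to $[0,t]$. Let $\hat z_T$ minimize

$$\Phi_T(z)=\frac1T\sum_{t=1}^T\sum_k\big[e_k\hat U_k(t)^++g_k(\hat L_k(t))\big]$$

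over all $z$ with entries in the grid $\{0,\eta,\dots,M\eta\}$.

**Theorem 5** *A global minimizer $\hat z_T$ can be found by one minimum cut in a graph with $O(TN^2nM)$ nodes. Suppose that the network is stable, and let $X^*$ be any steady-state policy whose conditional $p$-quantiles are at most $M\eta$, where $0<p<1$. Then, almost surely, for all sufficiently large $T$, the policy with levels $\hat z_T$ has average cost at most*

$$\frac1{1-p}\sum_ke_kE[(X_k^*)^+]+\frac1p\sum_kEg_k(X_k^*)+\eta\sum_ke_k. \tag{5.6}$$

*For $p=1/2$ this is twice the cost of $X^*$ plus the grid error $\eta\sum_k e_k$.*

*Proof* Let $D_i(t)$ and $G_{kmi}(t)$ be the infima of $D(s,t)$ and $\Gamma_{km}(s,t)$ over those $s\in[0,t]$ with $\alpha(s)=i$. These numbers do not depend on $z$. They come from a shortest-path calculation, since a route need only start or switch at time $0$, at a jump of $\alpha$, or at time $t$. We have

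$$\hat U_k(t)=\max_i[z_{ki}-D_i(t)],\qquad \hat L_k(t)=\min_{m,i}[z_{mi}+G_{kmi}(t)] .$$

Introduce variables $u_{kt}$ and $l_{kt}$ ranging over the values that these two expressions take on the grid. Each has at most $Nn(M+1)$ values. By monotonicity, minimizing $\Phi_T$ is equivalent to minimizing $\sum_{k,t}[e_ku_{kt}^++g_k(l_{kt})]$ subject to

$$z_{ki}-u_{kt}\le D_i(t),\qquad l_{kt}-z_{mi}\le G_{kmi}(t).$$

For each variable $x$ and each of its values $y$ other than the smallest, create a node "$x\ge y$". Its weight is the change in the cost of $x$ from the preceding value to $y$. The node implies the preceding node of the same variable. Under a constraint $x-x'\le c$, it also implies "$x'\ge y-c$", with $y-c$ rounded up to a value of $x'$.

Feasible assignments correspond exactly to sets of nodes that are closed under these implications. A closed set of minimum weight is found by one minimum cut (Picard 1976).

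For the guarantee, put

$$\Phi(z)=\sum_kE[e_kU_k^++g_k(L_k)].$$

By the first step in the proof of Theorem 3, $\Phi(z)$ bounds the average cost of the policy $z$. The tail bound in that proof shows that $L_k$ is finite for the quantile levels, and hence for all finite levels.

The terms with $s<0$ in $L_k(t)$ are at least $\min_m[L_m(0)+\Gamma_{km}(0,t)]$, which tends to $+\infty$. Those in $U_k(t)$ tend to $-\infty$. Eventually neither affects the cost, so the ergodic theorem gives $\Phi_T(z)\to\Phi(z)$ almost surely.

We may assume that (5.6) is finite. Round the quantile levels of $X^*$ up to the grid. This does not decrease $L_k$, and it increases $U_k^+$ by at most $\eta$. By Theorem 3, the minimum of $\Phi$ on the grid is therefore at most (5.6). Since the grid is finite, $\hat z_T$ attains this minimum for all sufficiently large $T$. □

## 6 Conclusions

For one machine in a finite Markovian environment, restricting attention to hedging points costs nothing once the service target is strict enough. For arbitrary targets the restriction can be expensive, and the curve $1/\kappa_1+1/\kappa_2=1$ describes its worst case exactly. The same tail bounds hold in assembly networks, where they lead to a sample-path problem that can be solved globally.

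Three questions remain open. Our proof gives no useful estimate of $\delta_0$ when $KC\mathbf1<0$ fails. Theorem 4 shows that the trade-off between service and inventory is sharp, but it does not show that two is the best factor for a fixed weighted sum of them. Finally, the proofs use the Markov property. They cover phase-type holding times when the phases are observed and have their own hedging points, but not the general holding times allowed by Gürkan et al. (2007).

## Appendix 1: Reduction to steady-state policies

We start with an argument that also applies to networks. Suppose that the time-averaged laws of $X(t)$ are tight. Shift $(\alpha,X)$ by an independent time that is uniform on $[0,T]$. Feasible paths are uniformly Lipschitz, so the shifted processes converge in law, on compact time intervals, along some sequence $T\to\infty$.

The limit is stationary and has feasible paths. Let $s<t$, and let $Z$ be a bounded continuous function of finitely many values of $(\alpha,X)$ at times up to $s$. The identities

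$$E[Zf(\alpha(t))]=E[Z\,(e^{(t-s)Q}f)(\alpha(s))]$$

pass to the limit, so the limit is a steady-state policy. For every nonnegative lower semicontinuous cost, its expected cost is at most the long-run expected average cost of $X$.

*Proof of Lemma 1* (a) Let $X^0_0(t)=\inf_{0\le s\le t}A(s,t)$, so that $X^0\le X^0_0\le0$. The maximum of two feasible paths is feasible. Replacing $X$ by $\max(X,X^0_0)$ preserves $H$, does not increase $B$, and gives tightness. Both $x^+$ and $I_{\{x<0\}}$ are lower semicontinuous, so the argument above applies.

(b) The policy $M+X^0$ is feasible for (3.3) when $M$ is large, so $H^*(\delta)<\infty$. Take a minimizing sequence of steady-state policies with $X\ge X^0$. It is tight, and by the same argument any limit point is a solution.

Choosing between two policies by an independent coin shows that $H^*$ is convex. It is also nonincreasing. Hence there is $\lambda\ge0$ such that all steady-state policies satisfy

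$$H(X)+\lambda B(X)\ge H^*(\delta)+\lambda\delta .$$

Every steady-state solution attains this bound. Taking $X=X^0$ gives $\lambda\ge H^*(\delta)$.

(c) Some state is deficient. So for each $M>0$ there are $t$ and $\varepsilon>0$ such that $P(A(0,t)<-M\mid\alpha(0)=i)\ge\varepsilon$ for all $i$. A steady-state policy then has $B\ge\varepsilon P(X\le M)$. This gives $H^*(\delta)\ge M(1-\delta/\varepsilon)$, and $M$ is arbitrary. □

## Appendix 2: Proof of Theorem 2

Write $\nu(f)=\int f\,d\nu$. Write $\nu\preceq\nu'$ if $\nu(f)\le\nu'(f)$ for all convex $f$. For laws with finite means it suffices to test Lipschitz, continuously differentiable convex functions.

For a family of laws $\nu=(\nu_1,\dots,\nu_n)$, define the probability laws

$$\mu_i[\nu]=\sum_{j\ne i}\frac{\pi_jq_{ji}}{\pi_iq_i}\,\nu_j .$$

Let $\nu_i^*$ be the law of $X^*$ given $\alpha=i$, let $\mu_i^*=\mu_i[\nu^*]$, and let $u=(X^*)'$. Let $w$ be Lipschitz and continuously differentiable. Dynkin's formula for $w(X^*)I_{\{\alpha=i\}}$, together with stationarity, gives

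$$E[u\,w'(X^*)\mid\alpha=i]=q_i\,[\nu_i^*(w)-\mu_i^*(w)]. \tag{A.1}$$

**Step 1: matching the mean in one state.** Fix $i$ and drop it from the notation. Let $\tau$ be exponential with rate $q$. Let $\phi_z(x,t)$ be the path from $x$ that follows the level $z$ while the state stays fixed. Let $\mu P_z$ be the law of $\phi_z(x,\tau)$ when $x$ has law $\mu$ and is independent of $\tau$.

The map $\phi_z(x,t)$ is continuous in $(x,z)\in\mathbb R\times[-\infty,\infty]$, nondecreasing in $z$, and within $Rt$ of $x$.

Let $\mu\preceq\mu^*$, and let $\bar x$ be their common mean. As $z$ runs from $-\infty$ to $\infty$, the mean of $\mu P_z$ moves continuously from $\bar x-d/q$ to $\bar x+a/q$. By (A.1) with $w(x)=x$, the mean of $\nu^*$ lies in this interval. Choose $z$ so that $\mu P_z$ and $\nu^*$ have the same mean. By monotonicity in $z$, all such choices give the same law $\mu P_z$.

**Step 2: this law satisfies $\mu P_z\preceq\nu^*$.** Let $f$ be a convex test function, and suppose first that $z$ is finite. Put

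$$\theta=Ef'(z+\min(a,0)\tau),\qquad g(x)=f(x)-\theta x,\qquad w(x)=Eg(\phi_z(x,\tau)).$$

If $a\ge0$, then $g'(z)=0$ and $w(z)=g(z)$. If $a<0$, then $Eg'(z+a\tau)=0$, so $g'(z)\ge0$. Integration by parts then gives

$$w(z)-g(z)=(a/q)\,Eg'(z+a\tau)=0 .$$

Using $w(z)=g(z)$ and the lack of memory of $\tau$, we find in both cases that

$$w(x)=\begin{cases}Eg(\min(x+a\tau,z)),&x\le z,\\ Eg(\max(x-d\tau,z)),&x\ge z.\end{cases}$$

Therefore

$$w'(x)=\begin{cases}E[g'(x+a\tau)I_{\{x+a\tau<z\}}],&x<z,\\ E[g'(x-d\tau)I_{\{x-d\tau>z\}}],&x>z.\end{cases}$$

The first expression is nondecreasing in $x$: if $a\ge0$ this follows from $g'(z)=0$, and if $a<0$ the indicator equals one. The second is nondecreasing because $g'(z)\ge0$. Both are continuous and tend to zero as $x\to z$. So $w$ is convex, Lipschitz and continuously differentiable, with a minimum at $z$.

By the definition of $w$, the function $q(w-g)$ equals $aw'$ below $z$ and $-dw'$ above $z$. The sign of $w'$ now gives

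$$q\,(w(x)-g(x))\le u\,w'(x)\qquad\text{for all }x\text{ and all }u\in[-d,a].$$

Combining this with (A.1) yields $\mu^*(w)\le\nu^*(g)$. Since $w$ is convex,

$$(\mu P_z)(g)=\mu(w)\le\mu^*(w)\le\nu^*(g).$$

The means agree, so the same inequality holds for $f$.

If $z=+\infty$, equality of the means and (A.1) force $u=a$ almost surely in this state. Take $g=f$ and $w(x)=Ef(x+a\tau)$. Then $w$ is convex and $q(w-g)=uw'$, so the same conclusion follows. The case $z=-\infty$ is identical, with $-d$ in place of $a$.

**Step 3: a fixed point.** Let $\mathcal M$ be the set of families $\nu$ with $\nu_i\preceq\nu_i^*$ for all $i$. It is nonempty, convex, uniformly integrable and weakly compact. For $\nu\in\mathcal M$ we have $\mu_i[\nu]\preceq\mu_i^*$. Steps 1 and 2 therefore define a map

$$\nu\longmapsto(\mu_i[\nu]P_{z_i})_{i=1}^n$$

from $\mathcal M$ into itself.

This map is continuous. Given a convergent sequence of families, pass to a subsequence along which the chosen levels converge in $[-\infty,\infty]^n$. Continuity of $\phi$ and uniform integrability show that the images converge and that the limiting levels still match the means. The uniqueness in Step 1 identifies the limit.

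The Schauder–Tychonoff theorem gives $\nu\in\mathcal M$ and $z$ with $\nu_i=\mu_i[\nu]P_{z_i}$ for all $i$. Under the policy $z$, the measures $\pi_iq_i\mu_i[\nu]$ are then invariant for the inventory and state observed at the start of each sojourn. In the corresponding stationary process, the time since the last jump is exponential with rate $q_i$ given $\alpha=i$. Its conditional inventory law is thus $\mu_i[\nu]P_{z_i}=\nu_i\preceq\nu_i^*$. □

## Appendix 3: Proofs of the lemmas in Section 4

*Proof of Lemma 2* The lower bound follows from (3.2), and the upper bound from the choice $s=t$. The process is stationary and adapted.

Let $t'>t$. The infimum of the terms of $X^{[\ell]}(t')$ with $s\le t$ equals $X^{[\ell]}(t)+A(t,t')$. Each term with $s\in(t,t']$ is at least $\max(X(t),\ell)-D(t,t')$. These two facts give (3.2).

If $X^{[\ell]}(t)<\ell$ and $t'$ is close to $t$, the first group of terms gives the infimum. Production is then at capacity. □

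*Proof of Lemma 3* All entries of $\Psi$ are positive: the chain can remain in $i$ for a while, move quickly to $j$, and stay there. Since $Q$ is irreducible, it follows that $K$ is irreducible. Its off-diagonal entries are nonnegative.

By the Perron–Frobenius theorem, $e^{\gamma y}e^{Ky}$ converges to a positive matrix $\Pi$, where $-\gamma<0$ is the leading eigenvalue of $K$. Hence

$$e^{\gamma\ell}Ke^{K\ell}C\mathbf1\to-\gamma\,\Pi C\mathbf1<0,$$

which proves the first assertion.

Under (4.2), the equation

$$Cb=-Ke^{K\ell}C\mathbf 1 \tag{A.2}$$

has a solution $b>0$. To find one, give the nondeficient coordinates a small positive value and solve for the others, using the positive diagonal block of $C$.

Let $X$ be a steady-state policy that does not idle below $\ell$. It cannot stay below $\ell$ during the whole past, because (3.1) would then give $X(s)\to-\infty$ as $s\to-\infty$. So $\{t:X(t)<\ell\}$ is a union of excursions. They begin at the stopping times at which $X=\ell$ and $\alpha$ is deficient.

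Each excursion contains a jump of $\alpha$. The rate $\xi_i$ of excursions beginning in state $i$ is therefore finite. By the strong Markov property, stationarity and (4.1), the joint density of $(X,\alpha)$ at level $\ell-y$ is the row vector $\xi e^{Ky}C$. Thus

$$P(X<0)=\xi(-K)^{-1}e^{K\ell}C\mathbf1,\qquad E[b_\alpha(\ell-X)^+]=\xi K^{-2}Cb .$$

These are equal by (A.2). □

*Proof of Lemma 4* We use some of the capacity left idle below $\ell$ to build an extra stock $Y$. Let $Y$ solve

$$Y'=j-vY,\qquad j=\iota\,I_{\{X<\ell\}}(1-Y).$$

This equation is linear in $Y$. Variation of constants from time $-\infty$ gives a stationary adapted solution with $0\le Y\le1$. The production rate of $X+Y$ is $v(1-Y)+j\in[0,r_\alpha]$, so $X+Y$ is a steady-state policy.

Since $X$ is stationary and demand is positive, $\int_{-\infty}^0v=\infty$. Hence

$$Y(t)=\int_{-\infty}^tj(s)\exp\Big(-\int_s^tv\Big)\,ds. \tag{A.3}$$

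*The additional inventory.* If $j(0)>0$, then $X(0)<\ell$. Let $s$ be the last time in $[0,t]$ at which $X\ge0$, with $s=0$ if there is none. Production during $[0,s]$ is at least $D(0,s)-\ell$, and afterwards it is at capacity. Therefore

$$\int_0^tv\ge\int_0^t\min(r_\alpha,d_\alpha)\,du-\ell .$$

By (A.3), stationarity and the Markov property,

$$EY=E\Big[j(0)\int_0^\infty e^{-\int_0^tv}\,dt\Big]\le c_1Ej,\qquad c_1=e^\ell\max_iE_i\int_0^\infty e^{-\int_0^t\min(r_\alpha,d_\alpha)}\,dt .$$

The constant $c_1$ is finite because the chain is irreducible and $\min(r_i,d_i)>0$ for some $i$.

*The improvement in service.* Choose $t_1>1$ and $\varepsilon>0$ so that the event

$$F=\{A(1,t_1)\le-\ell-R-1\}$$

has probability at least $\varepsilon$ given any value of $\alpha(1)$.

Put $S=\int_0^1j$, and suppose that $S>0$ and that $F$ occurs. Let $\sigma$ be the essential supremum of the times in $[0,1]$ at which $j>0$. Since $X$ does not idle below $0$, we have $0\le X(\sigma)\le\ell$. Thus $X(1)\le\ell+R$ and $X(t_1)\le-1$.

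Throughout $[\sigma,t_1]$, equation (A.3) gives $1\ge Y\ge y$, where $y=Se^{-Rt_1}$. During this interval $X$ crosses $[-y,0)$ at speed at most $R$. It therefore spends at least $y/R$ units of time in $[-Y,0)$. Since $S$ is known at time $1$, taking expectations gives

$$B(X)-B(X+Y)=P(-Y\le X<0)\ge c_2Ej,\qquad c_2=\frac{\varepsilon e^{-Rt_1}}{Rt_1}.$$

Passing from $X$ to $X+Y$ thus changes $H+\lambda B$ by at most $(c_1-\lambda c_2)Ej$. Set $\lambda_1(\ell)=c_1/c_2$. For $\lambda>\lambda_1(\ell)$, minimality forces $Ej=0$. Then $Y=0$, and so $\iota I_{\{X<\ell\}}=0$. □

*Proof of Lemma 5* We now postpone production that takes place above a level $M\ge\ell+1+R$. Let $Y\in[0,1]$ be the stationary adapted solution of

$$Y'=j-\iota Y,\qquad j=v\,I_{\{X>M\}}(1-Y).$$

Then $X-Y$ is a steady-state policy. By (3.1), $\int_{-\infty}^0\iota=\infty$, so (A.3) holds with $\iota$ in place of $v$. With $\bar b=\max_ib_i$, the change in cost is at most

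$$E\big[Y(\lambda\bar b\,I_{\{X<\ell+1\}}-I_{\{X\ge\ell+1\}})\big]=E\Big[j(0)\int_0^\infty e^{-\int_0^t\iota}\big(\lambda\bar b\,I_{\{X(t)<\ell+1\}}-I_{\{X(t)\ge\ell+1\}}\big)dt\Big].$$

Suppose that $j(0)>0$, so that $X(0)>M$. Then $X\ge\ell+1$ on $[0,1]$, and the negative term in the integral contributes at most $-e^{-R}$.

If $X(t)<\ell+1$, then $\int_0^t\iota\ge M-\ell-1+A(0,t)$. For $0<\theta\le1$ this implies

$$e^{-\int_0^t\iota}\le e^{-\theta(M-\ell-1)}e^{-\theta A(0,t)} .$$

The leading eigenvalue of $Q-\theta\operatorname{diag}(a_i)$ vanishes at $\theta=0$ and has derivative $-\sum_i\pi_ia_i<0$ there. So for a small fixed $\theta$, the constant

$$c_3=\max_i\int_0^\infty E_ie^{-\theta A(0,t)}\,dt$$

is finite. The change in cost is then at most

$$\big(\lambda\bar b\,c_3\,e^{-\theta(M-\ell-1)}-e^{-R}\big)\,Ej .$$

For large $M$ the bracket is negative. Minimality forces $Ej=0$, and hence $vI_{\{X>M\}}=0$. □

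## Appendix 4: Proof of Theorem 4

Choose $\rho$ with $1-1/\kappa_1<\rho<1/\kappa_2$. Then choose $\eta>0$ so small that

$$\kappa_1(1-\rho)<1,\qquad \kappa_2\,\rho(1+2\eta)<1-4\eta. \tag{A.4}$$

Let the demand rate be $1$ and let $m$ be a large integer. The environment runs cyclically through the phases below, visiting the states of a phase in series. Phase 4 is entered with probability $\rho$ and is otherwise skipped.

| Phase | Number of states | Capacity | Mean sojourn per state |
|---|---|---|---|
| 1 | $1$ | $1+m^2$ | $1$ |
| 2 | $1$ | $1$ | $m^2$ |
| 3 | $m$ | $2$ | $1/m$ |
| 4 | $m$ | $2$ | $2\eta/m$ |
| 5 | $1$ | $1$ | $m$ |
| 6 | $m$ | $0$ | $(1+\eta)/m$ |
| 7 | $1$ | $1$ | $m$ |

The chain is irreducible and satisfies (3.1). As $m\to\infty$, the durations of phases 3, 4 and 6 converge in probability to $1$, $2\eta$ and $1+\eta$, and each of their moments stays bounded. We multiply $H$ and $B$ by the mean cycle length, so that both are expected totals per cycle.

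**The comparison policy.** Let $X^*$ produce at capacity in phases 3 and 4, and also in phase 5 if phase 4 has just been visited. At all other times it follows the level $0$.

Positive stock is added only in phases 3 and 4, and it is removed at rate one in phase 2. Backlog is added only in phase 6, and it is removed at rate $m^2$ in phase 1. Thus the stock at the end of phase 2 and the backlog at the end of phase 1 are each bounded by the waiting time in an M/G/1 queue with load $O(m^{-2})$ and bounded service moments.

It follows that the policy is regenerative and has a steady state. Each of these two quantities is nonzero with probability $O(m^{-2})$ and has second moment $O(m^{-2})$.

If phase 4 is visited, a stock of about $1+2\eta$ is held through phase 5. It covers the outage in phase 6 with probability tending to one. If phase 4 is skipped, the stock is run down, and phase 7 is spent in backlog with probability tending to one. All other contributions to $H$ and $B$ are $O(1)$. Therefore

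$$H(X^*)=m\,[\rho(1+2\eta)+o(1)],\qquad B(X^*)=m\,[1-\rho+o(1)]. \tag{A.5}$$

**Hedging point policies.** Suppose that for arbitrarily large $m$ some hedging point policy $X$ satisfies (5.5). We take it in steady state. Both $H(X)$ and $B(X)$ are $O(m)$.

Since sojourns are exponential, the law of the inventory on leaving a state is its steady-state conditional law in that state. Phase 2 has mean length $m^2$. At its end, both $EX^+$ and $P(X<0)$ are therefore $O(1/m)$. So the inventory at the start of phase 3 tends to zero in probability.

The inventory at the end of phase 3 is a 1-Lipschitz function of its initial value and of each of the $m$ sojourn times. When started from zero, it has variance at most $m\cdot m^{-2}$ by the Efron–Stein inequality. Hence there are constants $y_m\in[-1,1]$ such that the actual inventory at the end of phase 3, minus $y_m$, tends to zero in probability.

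Let $z_5$ be the hedging point of phase 5. Along a subsequence, one of the following two cases holds.

*Case 1: $y_m\ge1-2\eta$ and $z_5\ge1$.* Phase 4 removes at most $2\eta+o(1)$ units. With probability tending to one, the stock is at least $1-4\eta-o(1)$ throughout phase 5. Hence $H(X)\ge m[1-4\eta-o(1)]$.

*Case 2: $y_m<1-2\eta$ or $z_5<1$.* Under the first condition, phase 4 adds at most $2\eta+o(1)$ units and phase 5 adds none. Under the second, phase 5 is with probability tending to one long enough to remove all stock above $1$. Either way, the inventory at the start of the outage is at most $1+o(1)$ with probability tending to one. The outage then leaves a backlog, which cannot be reduced in phase 7. Hence $B(X)\ge m[1-o(1)]$.

By (A.4) and (A.5), each case contradicts (5.5) for large $m$. This proves the theorem. The mean cycle length is of order $m^2$, so the unscaled backlog probability of $X^*$ is $O(1/m)$, as used in Section 5.3. □
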